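# THE PRICE OF REPLICABLE CALIBRATION BY A VOTE OF THREE RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two laboratories that calibrate one model on separate data can agree on a cutoff by sharing a random seed, but agreement costs samples. The main lower bound of *Replicable Split-Conformal Calibration in Coverage Units* says that mismatch probability $\rho$, with coverage within $\varepsilon$ of $1-\alpha$, requires of order $\alpha(1-\alpha)/(\varepsilon\rho)^2$ calibration points. We give a simpler proof. It adds a third laboratory and takes a majority vote. One laboratory's data affect the vote only when the other two disagree, an event that has probability at most $\rho$ and is independent of those data. The theorem then follows from one derivative and the mean value theorem, with no conditioning on the seed. The proof covers the full parameter range and raises the stated constant from $1/72$ to $1/15$. One more term in the derivative gives a lower bound for laboratories that also share a public sample, a case the original paper leaves open. We also shorten its proof that replication fails when nothing is shared.

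## 1 INTRODUCTION

A split-conformal predictor reports every label whose score is at most a cutoff computed from held-out data. Analysts with independent data obtain different cutoffs, so neither can reproduce the other's predictions. Anonymous (2026), cited below as RSC, shows that rounding onto a shared random grid makes the cutoffs equal with probability $1-\rho$, at a coverage cost of order $1/(\rho\sqrt n)$. Theorem 4 of RSC shows that every threshold rule sharing only a seed must pay this price. We take it as that paper's main theorem.

We ask how little is needed to prove it. The proof in RSC, like the coin lower bounds it builds on, studies the acceptance probability of each seed as a function of the data law. It discards inaccurate seeds, finds a transition interval for each remaining seed, integrates over that interval, and averages. We replace these steps by an identity for the majority of three bits (Table 1).

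Table 1: **Routes to the factor $\rho^{-2}$.**

| Proof | Problem | Steps |
|---|---|---|
| Impagliazzo et al. (2022); Hopkins et al. (2024) | coin bias | select a good seed, locate its transition, bound its width by a derivative or by mutual information, randomize the bias |
| Aamand et al. (2026) | testing | pass to a canonical tester, chain concentration bounds over $\Theta(1/\rho)$ laws |
| Zhang (2026) | pointwise replicable learning | score calculation, smooth potential, endpoint estimates, integration over the seed |
| RSC, Appendix D | calibration | seed-conditional derivative bound, good seeds, a transition interval per seed, change of variables, Tonelli's theorem |
| This paper | calibration | differentiate the probability of one event |

- *Nothing shared.* We reprove Theorem 1 of RSC by conditioning the data law on one event, in place of the Lebesgue density theorem (Theorem 1).
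- *A seed.* We reprove Theorem 4 of RSC under weaker hypotheses and with a larger constant at every failure probability (Theorem 2, Corollary 1). This proof is our main contribution.
- *A seed and a public sample.* With $n_p$ public scores, the coverage error is at least of order $\sqrt{\alpha(1-\alpha)}/(\rho\sqrt n+\sqrt{n_p})$ (Proposition 1).

**Related work.** The hard family and the reduction of a cutoff to one bit are those of RSC. Papamichalis et al. (2026) give calibration lower bounds of the same order. The rate originates in the coin lower bound of Impagliazzo et al. (2022), whose good-seed method is also used by Deb & Banerjee (2026).

The closest argument in spirit is the smooth-potential proof of Zhang (2026, Theorem 5.1). If one run accepts with probability $h$ given the seed, our vote accepts with probability $3h^2-2h^3$, so it too can be read as a potential. We do not claim the idea of a potential, and our description of Zhang's proof rests on the outline in Section 5 of that paper. Our proof works with the vote directly and never introduces $h$.

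Extra runs with a common seed have other uses. Voting over runs appears in conversions from replicability to privacy (Bun et al., 2023). Banihashem et al. (2026) use a third "phantom" run to lift the coin bound to adaptive composition. Feldman et al. (2026) use a two-run agreement test for high-dimensional lower bounds, with dependence $1/(\rho\log(1/\rho))$.

Our derivative formula is the classical score identity behind the Cramér–Rao inequality and the fingerprinting lemma (Bun et al., 2017). The principle that a voter contributes to a derivative only when pivotal is that of the Margulis–Russo formula (Russo, 1981). The continuity step in Theorem 1 follows RSC and the list-replicability literature (Dixon et al., 2023). Proposition 1 is analogous to lower bounds for private estimation with public data (Setlur et al., 2025). The proofs are in the appendix and invoke none of these results.

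## 2 PRELIMINARIES

Throughout, $n\ge1$, $\alpha\in(0,1)$ and $p:=1-\alpha$. The seed $r$ is independent of all data, and its law $\nu$, on a measurable space $\mathsf R$, does not depend on the data law.

**Threshold rules.** A threshold rule is a jointly measurable map $\mathcal A:[0,1]^n\times\mathsf R\to[-\infty,+\infty]$. If the scores have distribution function $F$, the cutoff $\tau=\mathcal A(\mathcal D;r)$ has coverage $F(\tau)$, where $F(-\infty):=0$ and $F(+\infty):=1$.

**Replicability.** A rule is *$\rho$-replicable* over a class of laws if
$$\mathbb P[\mathcal A(\mathcal D;r)\ne\mathcal A(\mathcal D';r)]\le\rho$$
for every $P$ in the class, with independent $\mathcal D,\mathcal D'\sim P^{\otimes n}$. When the runs *share nothing*, the second uses an independent copy of $r$. A rule is *$(1,\delta)$-list replicable* if under every law in the class some single output has probability at least $1-\delta$.

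**The two-piece family.** For $m\in(0,1)$, let $P_m$ have density $2m$ on $[0,\frac12)$ and $2(1-m)$ on $[\frac12,1]$. Its distribution function satisfies $F_m(\frac12)=m$. We write $\mathbb P_m$ and $\mathbb E_m$ when all scores are drawn independently from $P_m$. For $0<\varepsilon\le\min(\alpha,p)/4$, put $\mathcal P_2(\alpha,\varepsilon):=\{P_m:|m-p|\le2\varepsilon\}$.

## 3 IMPOSSIBILITY WHEN NOTHING IS SHARED

Let $\mathcal Y$ be a finite label set, and let $\mathcal P_{\rm ac}$ consist of the laws on $\mathbb R^d\times\mathcal Y$ whose first marginal is absolutely continuous. A *procedure* maps $n$ labeled points and a seed measurably to an element $v$ of a standard Borel space. Each $v$ encodes a prediction-set map $\mathcal C_v$, with $\mathbf 1\{y\in\mathcal C_v(x)\}$ jointly measurable in $(v,x,y)$. The procedure is *uniformly two-sided $\varepsilon$-valid* if, under every law in $\mathcal P_{\rm ac}$, it covers an independent test pair with probability in $[p-\varepsilon,p+\varepsilon]$.

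**Theorem 1 (No replication without shared information; RSC, Theorem 1).** *Let $\varepsilon,\delta\ge0$ and $\varepsilon+\delta<\min(\alpha,p)$.* (i) *No uniformly two-sided $\varepsilon$-valid procedure is $(1,\delta)$-list replicable over $\mathcal P_{\rm ac}$.* (ii) *A $\rho$-replicable procedure whose runs share nothing is $(1,\rho)$-list replicable. It therefore cannot be uniformly two-sided $\varepsilon$-valid if $\varepsilon+\rho<\min(\alpha,p)$. (Proof: Appendix A.)*

## 4 LOWER BOUNDS WITH A SHARED SEED

**Theorem 2 (Sample-size lower bound).** *Let $0<\varepsilon\le\min(\alpha,p)/4$, $0<\rho\le1$ and $0\le\delta<\frac13$. Suppose that a threshold rule is $\rho$-replicable over $\mathcal P_2(\alpha,\varepsilon)$ and that, for every $P_m$ in this family, its cutoff satisfies*
$$\mathbb P_m[F_m(\tau)<p-\varepsilon]\le\delta,\qquad \mathbb P_m[F_m(\tau)>p+\varepsilon]\le\delta. \tag{1}$$
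*Then*
$$n\ \ge\ \frac{(1-3\delta)^2}{12}\cdot\frac{\alpha(1-\alpha)}{\varepsilon^2\rho^2}.$$
*For $\delta\le\frac1{32}$ the constant is at least $841/12288>1/15$. (Proof: Appendix B.)*

**Why this contains Theorem 4 of RSC.** That theorem takes $\delta<\frac14$ and any class containing $\mathcal P_2(\alpha,\varepsilon)$, and it assumes that the *sum* of the two probabilities in (1) is at most $\delta$. These hypotheses imply ours. Its constant is $1/72$ for $\delta\le\frac1{32}$. Its general constant, for any $\eta\in(2\delta,\frac12)$, is the left side of
$$\frac{J(\eta)^2(1-2\delta/\eta)^2}{8}\ \le\ \frac{\pi^2}{128}(1-4\delta)^2\ <\ \frac{(1-3\delta)^2}{12},$$
where $J(\eta):=\int_\eta^{1-\eta}2\sqrt{u(1-u)}\,du\le\pi/4$. So the conclusion is stronger at every $\delta$ and $\eta$.

Part of the numerical gain comes from a tighter estimate of the binomial variance. The same estimate would raise the limit of RSC's constant as $\delta\to0$ to $3\pi^2/256$, which exceeds ours. The purpose of the vote is to shorten the argument.

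**Why a third run helps.** Let $B_i$ indicate that run $i$ returns a cutoff below $\frac12$, and let $W_i$ be its centred count of scores below $\frac12$. The derivative of $\mathbb E_mB_1$ in $m$ is proportional to $\mathbb E_m[(B_1-B_2)W_1]$. The integrand vanishes outside the mismatch event $\{B_1\ne B_2\}$, but this event depends on $W_1$. Cauchy–Schwarz then gains only $\sqrt\rho$, which leads to the weaker rate $1/(\varepsilon^2\rho)$. For the majority of three runs, the event that multiplies $W_1$ is $\{B_2\neq B_3\}$. It is independent of $W_1$, so the expectation factors and gains the full $\rho$.

**Corollary 1 (Coverage-inflation lower bound).** *Let $0<\rho\le1$, $0\le\delta\le\frac1{32}$, $0<e\le\min(\alpha,p)/4$ and $\alpha':=\alpha-e/2$. Suppose that a threshold rule is $\rho$-replicable over $\mathcal P_2(\alpha',e/2)$ and that, on this family, each of the events $F_m(\tau)<p$ and $F_m(\tau)>p+e$ has probability at most $\delta$. Then*
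$$e\ \ge\ \frac{1-3\delta}{\rho}\sqrt{\frac{\alpha'(1-\alpha')}{3n}}\ \ge\ \frac{0.48}{\rho}\sqrt{\frac{\alpha(1-\alpha)}{n}}.$$
*(Proof: Appendix C.)*

Corollary 1 of RSC has $0.15$ in place of $0.48$.

## 5 LOWER BOUNDS WITH A PUBLIC PILOT

Now let the rule also read a *pilot*: $n_p\ge0$ independent scores from the analysts' law, common to all runs and independent of their samples and of the seed. The rule is jointly measurable in its three inputs. As in RSC, the mismatch and accuracy probabilities average over the pilot.

**Proposition 1 (What a pilot can save).** *Consider a threshold rule with a seed and a pilot, and allow $\rho=0$.* (i) *Under the remaining hypotheses of Theorem 2,*
$$\varepsilon\,\big(3\rho\sqrt n+\sqrt{n_p}\big)\ \ge\ \tfrac12(1-3\delta)\sqrt{3\alpha(1-\alpha)}.$$
(ii) *Under the remaining hypotheses of Corollary 1, $e\,(3\rho\sqrt n+\sqrt{n_p})\ge1.46\sqrt{\alpha(1-\alpha)}$. (Proof: Appendix C.)*

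A pilot with $n_p\le\rho^2n$ thus leaves the order of the seed-only lower bound unchanged. For $\rho^2n\le n_p\le n$ and fixed $\alpha$, the lower bound has order $n_p^{-1/2}$. In that range, with $\delta=\rho\le\frac1{32}$, the seedless rules of RSC achieve $e=O(\sqrt{\log(1/\rho)/n_p})$ (RSC, Corollary 2). They are therefore optimal there up to a factor of order $\sqrt{\log(1/\rho)}$.

## 6 CONCLUSION

We asked how little is needed to prove the price of a shared seed. Accuracy forces the majority of three runs to reverse across a window of width $2\varepsilon$, and replicability limits the slope of its probability to order $\rho\sqrt{n/(\alpha(1-\alpha))}$. Comparing the two proves the theorem. As in RSC, the quantitative bounds concern scalar thresholds. We do not claim optimal constants, the logarithmic gap with a pilot remains, and we have not revisited the constructive guarantees of RSC.

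# APPENDIX

## A PROOF OF THEOREM 1

(i) Suppose that the procedure is $(1,\delta)$-list replicable, and note that $\delta<\frac12$. Take any $P\in\mathcal P_{\rm ac}$ and an output $v$ with probability at least $1-\delta$ under $P$. Let $E:=\{(x,y):y\in\mathcal C_v(x)\}$. Choose $G\in\{E,E^c\}$ with $P(G)>0$, and put $Q:=P(\cdot\mid G)$. Since $Q\ll P$, every mixture $(1-t)P+tQ$ with $t\in[0,1]$ lies in $\mathcal P_{\rm ac}$.

Let $g(t)$ be the probability of the output $v$ under this mixture. Expanding the $n$-fold product shows that $g$ is a polynomial. At each $t$, either $v$ or another output has probability at least $1-\delta$, so $g$ avoids the interval $(\delta,1-\delta)$. As $g(0)\ge1-\delta$, continuity gives $g(1)\ge1-\delta$.

Under $Q$ the test pair lies in $G$ almost surely. If $G=E$, the coverage is at least $1-\delta>p+\varepsilon$. If $G=E^c$, it is at most $\delta<p-\varepsilon$. Validity fails in both cases.

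(ii) Fix the data law. The two outputs are independent with a common law $\mu$, so they coincide with probability $\int\mu(\{v\})\,\mu(dv)$. This average is at least $1-\rho$, so $\mu(\{v\})\ge1-\rho$ for some $v$. The last claim is (i) with $\delta=\rho$. □

## B PROOF OF THEOREM 2

Draw independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3\sim P_m^{\otimes n}$ and one seed $r$. Put
$$\tau_i:=\mathcal A(\mathcal D_i;r),\qquad B_i:=\mathbf 1\{\tau_i<\tfrac12\},\qquad M:=\mathbf 1\{B_1+B_2+B_3\ge2\},$$
and let $\Phi(m):=\mathbb E_mM$ for $|m-p|\le2\varepsilon$.

**Step 1: Accuracy reverses the vote.** If $m<p-\varepsilon$, then $B_i=1$ implies $F_m(\tau_i)\le m<p-\varepsilon$, so $\mathbb E_mB_i\le\delta$ by (1). If $m>p+\varepsilon$, then $B_i=0$ implies $F_m(\tau_i)\ge m>p+\varepsilon$, so $\mathbb E_m[1-B_i]\le\delta$. Since $2M\le\sum_iB_i$ and $2(1-M)\le\sum_i(1-B_i)$,
$$\Phi(m)\le\tfrac32\delta\ \text{ for } m<p-\varepsilon,\qquad \Phi(m)\ge1-\tfrac32\delta\ \text{ for } m>p+\varepsilon. \tag{2}$$

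**Step 2: Replicability bounds the slope.** Let $N_i\sim\mathrm{Bin}(n,m)$ count the scores of $\mathcal D_i$ below $\frac12$, and put $W_i:=N_i-nm$ and $N:=N_1+N_2+N_3$. The $3n$ scores have joint density $2^{3n}m^N(1-m)^{3n-N}$, and the law of the seed is free of $m$. Hence
$$\mathbb P_m[M=1,N=k]=c_k\,m^k(1-m)^{3n-k}$$
with $c_k$ free of $m$. The sum of these terms over $k$ is $\Phi$, which is therefore a polynomial. Differentiation multiplies the $k$-th term by $(k-3nm)/(m(1-m))$. By the symmetry of the three runs,
$$m(1-m)\,\Phi'(m)=\mathbb E_m[M(N-3nm)]=3\,\mathbb E_m[MW_1]. \tag{3}$$

The first run decides the vote exactly when the other two disagree:
$$M=\tfrac12(B_2+B_3)+\big(B_1-\tfrac12\big)\mathbf 1\{B_2\ne B_3\}.$$
The variable $W_1$ has mean zero and depends on $\mathcal D_1$ alone, so it is independent of $(B_2,B_3)$. The first summand therefore contributes nothing to $\mathbb E_m[MW_1]$. Using $|B_1-\frac12|=\frac12$ in the second,
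$$\mathbb E_m[MW_1]\le\tfrac12\,\mathbb E_m\big[|W_1|\,\mathbf 1\{B_2\ne B_3\}\big]=\tfrac12\,\mathbb E_m|W_1|\cdot\mathbb P_m[B_2\ne B_3]\le\tfrac{\rho}{2}\sqrt{nm(1-m)}. \tag{4}$$
The last step uses $\mathbb E_mW_1^2=nm(1-m)$ and $\mathbb P_m[B_2\ne B_3]\le\mathbb P_m[\tau_2\ne\tau_3]\le\rho$.

**Step 3: The mean value theorem.** By continuity, (2) extends to $m=p\pm\varepsilon$. With (3) and (4), some $m\in(p-\varepsilon,p+\varepsilon)$ satisfies
$$1-3\delta\ \le\ \Phi(p+\varepsilon)-\Phi(p-\varepsilon)\ =\ 2\varepsilon\,\Phi'(m)\ \le\ 3\varepsilon\rho\sqrt{\frac{n}{m(1-m)}}.$$
If $m\le p$, then $m\ge\frac34p$ and $1-m\ge\alpha$. If $m\ge p$, then $1-m\ge\frac34\alpha$. In both cases $m(1-m)\ge\frac34\alpha(1-\alpha)$, and squaring gives
$$(1-3\delta)^2\,\alpha(1-\alpha)\le12\,n\,\varepsilon^2\rho^2. \qquad\square$$

## C PROOFS OF THE CONSEQUENCES

**Proof of Corollary 1.** Put $\varepsilon':=e/2$. The band $[p,p+e]$ has centre $1-\alpha'$ and half-width $\varepsilon'$, so the hypotheses are (1) at $(\alpha',\varepsilon')$. Since $\alpha'\ge\frac78\alpha$ and $1-\alpha'\ge p$,
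$$\varepsilon'\le\tfrac18\min(\alpha,p)\le\tfrac14\min(\alpha',1-\alpha'),\qquad \alpha'(1-\alpha')\ge\tfrac78\alpha(1-\alpha). \tag{5}$$
Theorem 2 at $(\alpha',\varepsilon')$ gives the first inequality. The second follows from (5) and $\frac{29}{32}\sqrt{7/24}>0.48$. □

**Proof of Proposition 1.** (i) Give the three runs of Appendix B the same pilot. Step 1 is unchanged, since it uses only the accuracy of each run. Let $W_0$ be the number of pilot scores below $\frac12$, minus $n_pm$. The differentiation of Step 2, applied to all $3n+n_p$ scores, gives
$$m(1-m)\,\Phi'(m)=3\,\mathbb E_m[MW_1]+\mathbb E_m[MW_0].$$
The pair $(B_2,B_3)$ is a function of $\mathcal D_2$, $\mathcal D_3$, the pilot and the seed. It is still independent of $W_1$, so (4) holds. The new term satisfies
$$\mathbb E_m[MW_0]=\mathbb E_m\big[(M-\tfrac12)W_0\big]\le\tfrac12\sqrt{n_p\,m(1-m)}.$$
Step 3 now gives $1-3\delta\le\varepsilon(3\rho\sqrt n+\sqrt{n_p})/\sqrt{m(1-m)}$ at a point where $m(1-m)\ge\frac34\alpha(1-\alpha)$, which proves (i).

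(ii) Apply (i) at $(\alpha',e/2)$, and use (5) and $\frac{29}{32}\sqrt{21/8}>1.46$. □
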